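# Proper Learning of Bayes Nets in χ² Needs Superexponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sample complexity of learning an in-degree-$d$ Bayes net on $\{0,1\}^n$ to $\chi^2$ divergence $\varepsilon$, when the graph is unknown and the hypothesis must also have in-degree at most $d$. For fixed $d\ge 1$ and $\varepsilon\in(0,1]$, we show that it is
$$\left(\frac{(1+o(1))\,n}{\ln(1+\varepsilon)}\right)^{n/2}.$$
Arora, Bhattacharyya, Canonne and Yang proved a lower bound of $\Omega(2^{n/2}/\varepsilon)$ and asked whether $O(2^n/\varepsilon)$ samples suffice. They do not, even for trees. We also determine how far the cost falls when the hypothesis may have larger in-degree, or when the graph is given.

## 1 Introduction

A *Bayes net* on $\{0,1\}^n$ is a distribution that factors as $P(x)=\prod_v P(x_v\mid x_{\Pi_v})$, where $\Pi_v$ is the set of parents of node $v$ in a directed acyclic graph (DAG). It has *degree $d$* if every node has at most $d$ parents. Even when its graph is unknown, such a net can be learned in total variation (TV) distance or Kullback–Leibler (KL) divergence from $\mathrm{poly}(n,2^d,1/\varepsilon)$ samples [CDKS17, BGJ+24]. The learner can moreover be *proper*, meaning that it outputs a degree-$d$ Bayes net.

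Applications to testing [ADK15] call for a guarantee in the stronger divergence
$$d_{\chi^2}(P,Q)=\sum_x \frac{(P(x)-Q(x))^2}{Q(x)}.$$
In their work on degree testing, Arora, Bhattacharyya, Canonne and Yang [ABCY23] gave a "near-proper" learner, whose $\chi^2$ guarantee holds only on a subset of the domain. They justified this relaxation by showing that a guarantee on the whole domain costs $\Omega(2^{n/2}/\varepsilon)$ samples. They left open whether proper learning is possible even with the $O(2^n/\varepsilon)$ samples that suffice to learn an arbitrary distribution [ABCY23, Section 4.2, where the accuracy is written $\varepsilon^2$].

We show that no exponential number of samples suffices, and we find the correct number.

**Theorem 1.1 (Main Theorem, informal; see Theorem 5.4).** *For fixed $\varepsilon\in(0,1]$ and $1\le d=o(n/\log n)$, properly learning a degree-$d$ Bayes net with unknown graph to $\chi^2$ divergence $\varepsilon$ has sample complexity*
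$$\left(\frac{(1+o(1))\,n}{\ln(1+\varepsilon)}\right)^{n/2}.$$
*For all $1\le d\le(1-\Omega(1))n$, and uniformly in $\varepsilon\in(0,1]$, the sample complexity is $(n/\varepsilon)^{(1/2+o(1))(n-d)}$.*

Thus, although trees form a finite-dimensional family, the best proper error from $m$ samples decays roughly like $m^{-2/n}$ instead of $1/m$. Three further results locate the source of this cost. In all three, $d$ is fixed.

(1) *Extra parents help gradually* (Theorem 4.4). If the hypothesis may have degree $D\ge d$, the sample complexity is $\exp\Theta\big(n+\frac nD\ln\frac n\varepsilon\big)$. With no restriction on the hypothesis it is $\tilde\Theta(2^{n/2}/\varepsilon)$. So the lower bound of [ABCY23] is nearly tight for improper learners.

(2) *Knowing the graph changes the answer* (Theorem 4.5). If the learner is given the DAG and must output a net on it, then $O(2^n/\varepsilon)$ samples do suffice. Almost all of them are needed: for $d\ge2$, the worst-case sample complexity is $2^{\,n-\Theta(n/\ln(n/\varepsilon))}/\varepsilon$, up to constant factors.

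(3) *Every Rényi divergence above KL behaves like $\chi^2$* (Section 5.2). At any fixed order $a>1$, proper learning has sample complexity $(n/\varepsilon)^{(1-1/a+o(1))n}$.

## 2 Related work

Most guarantees for learning Bayes nets are stated in KL divergence or TV distance. Dasgupta [Das97] treated a known graph. For an unknown tree, the Chow–Liu algorithm [CL68] is proper and has nearly linear sample complexity [DP21, BGPV21]. For general bounded degree, proper and improper learners appear in [CDKS17, BGJ+24]. For these distances, properness costs at most a polynomial factor.

For arbitrary distributions on a finite set, the expected $\chi^2$ risk was analyzed in [KOPS15]. A high-probability bound was given in [ABCY23], and Louati [Lou25] then found the optimal dependence on the failure probability. Those results place no constraint on the hypothesis. For Bayes nets, the strongest earlier $\chi^2$ lower bound that we know of is $\Omega(2^{n/2}/\varepsilon)$ [ABCY23, Section 4.6].

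We use several existing ideas. Hiding a point behind an event too rare to be sampled is the method of [ABCY23], and the two-point distributions of Section 4.2 also appear in [Lou25]. Keeping conditional probabilities away from zero is standard [Das97]. So is passing from Hellinger distance to a stronger divergence by smoothing [YB99, Lou25]. The entropy decomposition (2) below goes back to [CL68], and the bent functions of Fact 5.1 are classical [Nyb91]. The new ingredient is a family of nets on which accuracy forces the learner to spend nearly all of its edges, while the samples do not reveal where some of those edges belong.

## 3 Overview

An improper learner can guard against unseen events by mixing its estimate with the uniform distribution. This gives every point mass about $\varepsilon2^{-n}$. A proper learner can instead add noise of rate about $\varepsilon/n$ at each node, but this only guarantees mass $(\varepsilon/n)^n$. An unseen point of true mass $1/m$ may then contribute $m^{-2}(n/\varepsilon)^n$ to the divergence. This calculation gives our upper bound. The main work is to show that no choice of graph does much better.

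Consider trees. We take $\sqrt n$ *hubs*, which agree in every sample, and let the remaining nodes be *leaves*. The leaves are all $0$ when the hubs are $0$. When the hubs are $1$, the leaves are independent and mostly $1$. A leaf is a noisy substitute for a hub, so an accurate tree must attach almost every leaf directly to a hub.

In truth, all leaves follow one special hub, which with probability about $1/m$ switches on alone. The learner cannot identify this hub, so it attaches almost all leaves to other hubs. On the hidden event it then pays $\varepsilon/n$ for almost every leaf.

For larger $d$, the learner could use spare parents to link the leaves together. We prevent this by making each leaf depend on $d-1$ further *control* bits. The dependence is chosen so that other leaves cannot substitute for these bits, in any ordering of the nodes.

**Preliminaries.** Logarithms and entropies are natural, and $\tilde\Theta$ hides polylogarithmic factors in its argument. Throughout,
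$$\varepsilon\in(0,1],\qquad \tau=\ln(1+\varepsilon)\in[\varepsilon\ln2,\ \varepsilon].$$
Call $Q$ *good for* $P$ if $d_{\chi^2}(P,Q)\le\varepsilon$.

Let $\mathrm{BN}_d$ be the class of degree-$d$ nets on $\{0,1\}^n$. Let $m_{d\to D}(n,\varepsilon)$ be the least $m\ge1$ such that some randomized learner, given $m$ samples from any $P\in\mathrm{BN}_d$, outputs a $Q\in\mathrm{BN}_D$ that is good for $P$ with probability at least $2/3$. Write $m_d=m_{d\to d}$. Note that $\mathrm{BN}_{n-1}$ contains every distribution.

If $Q$ is good for $P$, the Jensen and Cauchy–Schwarz inequalities give
$$d_{\rm KL}(P,Q)\le\tau,\qquad P(E)^2\le 2\,Q(E)\quad\text{for every event }E. \tag{1}$$

If $Q$ is a Bayes net with parent sets $\Pi_v$, and $X\sim P$ for an arbitrary $P$, then
$$d_{\rm KL}(P,Q)=\Big[\sum_vH(X_v\mid X_{\Pi_v})-H(X)\Big]+\sum_v\mathbb E\,d_{\rm KL}\big(P_v(\cdot\mid X_{\Pi_v}),Q_v(\cdot\mid X_{\Pi_v})\big). \tag{2}$$
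The bracket is nonnegative by the chain rule for entropy.

If every $x\in E$ equals $1$ on a set $I$ of nodes, then
$$Q(E)\le\max_{x\in E}\prod_{v\in I}Q_v(1\mid x_{\Pi_v}). \tag{3}$$
Indeed, once $x_I$ is fixed, the remaining factors of $Q$ define a distribution on the other coordinates.

All our lower bounds start from the following observation.

**Lemma 3.1.** *Suppose a learner using $m$ samples succeeds with probability at least $2/3$ on $P_0$ and on each member of a finite family $\{P_z\}$. Suppose also that $d_{\rm TV}(P_0,P_z)\le\eta:=1/(12m)$ for all $z$. Then some output of the learner is good for $P_0$ and for at least a quarter of the $P_z$.*

*Proof.* Run the learner on $P_0$. For each $z$, its output is good for $P_z$ with probability at least $2/3-1/12$. It is therefore good for both $P_0$ and $P_z$ with probability at least $1/4$. Average over $z$. ∎

## 4 Learning in χ²

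### 4.1 A proper learning algorithm for Bayes nets

We first learn in Hellinger distance and then smooth the result. The first step is standard.

**Lemma 4.1.** *For $\zeta\in(0,1/2]$, given $O\big(\frac{n2^d}{\zeta}\ln\frac{n2^d}{\zeta}\big)$ samples from $P\in\mathrm{BN}_d$, one can find $\hat P\in\mathrm{BN}_d$ such that $\|\sqrt P-\sqrt{\hat P}\|_2^2\le\zeta$ with probability at least $9/10$. If the graph of $P$ is given, $\hat P$ can be taken on that graph.*

*Proof.* Let $m$ be the number of samples. Let $\mathcal N$ consist of the degree-$d$ nets (on the given graph, if any) whose conditional probabilities are multiples of $1/(20mn)$. Then
$$|\mathcal N|\le(n+1)^{nd}(20mn+1)^{n2^d}.$$
Output a member of $\mathcal N$ of maximum likelihood.

Rounding $P$ and coupling node by node gives $P'\in\mathcal N$ with $d_{\rm TV}(P,P')\le1/(20m)$. At a cost of $1/20$ in probability, we may assume that the samples come from $P'$.

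Suppose $R\in\mathcal N$ has $\|\sqrt{P'}-\sqrt R\|_2^2>\zeta/4$. By Markov's inequality for the square root of the likelihood ratio, $R$ is at least as likely as $P'$ with probability at most
$$\Big(\sum_x\sqrt{P'(x)R(x)}\Big)^m\le e^{-m\zeta/8}.$$
For the stated $m$, a union bound over $\mathcal N$ costs at most $1/20$. Finally, $\|\sqrt P-\sqrt{P'}\|_2^2\le1/(10m)\le\zeta/4$, and the triangle inequality finishes the proof. ∎

**Lemma 4.2.** *Suppose $\|\sqrt P-\sqrt{\hat P}\|_2^2\le\zeta$. Let $Q$ be a distribution with $Q\ge\hat P/(1+\varepsilon')$ and $Q\ge\mu>0$ pointwise, where $0\le\varepsilon'\le1$. Then*
$$\sqrt{d_{\chi^2}(P,Q)}\le\sqrt{\varepsilon'}+\sqrt{8\zeta}+\zeta/\sqrt\mu .$$

*Proof.* With $u=\sqrt P-\sqrt{\hat P}$, we have
$$P-Q=(\hat P-Q)+2u\sqrt{\hat P}+u^2 .$$
In the norm $\|g\|^2=\sum_xg(x)^2/Q(x)$, the three terms have squared norms at most $\varepsilon'$, $8\zeta$ and $\zeta^2/\mu$. Apply the triangle inequality. ∎

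The algorithm smooths blocks of nodes at a time, which lets us treat all hypothesis degrees together.

> **Algorithm 1: Learning by block smoothing**
>
> **Input:** Samples from $P\in\mathrm{BN}_d$, accuracy $\varepsilon$, and positive block sizes $g_1+\dots+g_K=n$.
>
> 1. Set $W=\prod_i(2^{g_i}-1)$, $\ \xi=\frac1{2K}$, $\ \varepsilon'=(1-\xi)^2\varepsilon$, $\ \mu=\frac{(\tau/K)^K}{8W}$ and $\zeta=\frac{\xi^2\sqrt{\varepsilon\mu}}{32}$. Define $\delta\in(0,1)$ by $(1-\delta)^{-K}=1+\varepsilon'$.
> 2. Obtain $\hat P$ from Lemma 4.1 with accuracy $\zeta$. Cut a topological order of $\hat P$ into consecutive blocks of sizes $g_1,\dots,g_K$.
> 3. For each $i$, replace every conditional probability $p$ of a value of block $i$, given the earlier blocks, by $(1-\delta)p+\frac{\delta}{2^{g_i}-1}(1-p)$.
> 4. Return the product $Q$ of these conditional distributions.

**Proposition 4.3.** *Algorithm 1 returns a $Q$ that is good for $P$ with probability at least $9/10$. It uses $O(N\ln N)$ samples, where*
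$$N=n2^dK^2\sqrt{W/\varepsilon}\,(K/\tau)^{K/2}.$$

*Proof.* Since $\delta\le1/2$, each new conditional probability is at least $(1-\delta)p$ and at least $\delta/(2^{g_i}-1)$. Hence $Q\ge\hat P/(1+\varepsilon')$ and $Q\ge\delta^K/W$.

Let $\sigma=\ln(1+\varepsilon')$. Concavity gives $\sigma\ge(1-\xi)^2\tau$. Also $\delta=1-e^{-\sigma/K}\ge(\sigma/K)e^{-\sigma/K}$. Therefore
$$\delta^K\ge(\tau/K)^K(1-\xi)^{2K}e^{-\sigma}\ge(\tau/K)^K/8,$$
so $Q\ge\mu$.

As $\mu\le\varepsilon$, both $\sqrt{8\zeta}$ and $\zeta/\sqrt\mu$ are at most $\xi\sqrt\varepsilon/2$. Lemma 4.2 now gives $d_{\chi^2}(P,Q)\le\varepsilon$, and Lemma 4.1 gives the sample bound. ∎

To make the algorithm proper, take $g_1=d+1$ and let all other blocks be single nodes. Any distribution on the first block has degree $d$, and every later node keeps its parents. With $\ell=n-d$, we have $K=\ell$, $W<2^{d+1}$ and $n\le(d+1)\ell$. Thus
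$$m_d(n,\varepsilon)\le2^{O(d)}(\ell/\tau)^{\ell/2+O(1)}. \tag{4}$$

### 4.2 Hypotheses of larger degree

**Theorem 4.4.** *Fix $d\ge1$. For all large $n$, all $d\le D\le n-1$ and all $\varepsilon\in(0,1]$,*
$$\ln m_{d\to D}(n,\varepsilon)=\Theta\Big(n+\frac nD\ln\frac n\varepsilon\Big),\qquad m_{d\to n-1}(n,\varepsilon)=\tilde\Theta\big(2^{n/2}/\varepsilon\big).$$

*Proof.* *Upper bounds.* Use blocks of size $g=\lfloor(D+1)/(d+1)\rfloor$, the last possibly smaller. A block depends on at most $gd$ earlier nodes. Factoring it by the chain rule gives each node at most $gd+g-1\le D$ parents. Proposition 4.3, with $K=\lceil n/g\rceil=O(n/D)$ and $W\le2^n$, gives the first upper bound. A single block gives the second.

*Lower bounds.* Consider a learner using $m$ samples, and let $\eta=1/(12m)$. Let $P_0$ be the point mass at $0^n$. For $z\neq0^n$, let $P_z$ put mass $\eta$ on $z$ and the rest on $0^n$. This is a degree-$1$ net: one coordinate in the support of $z$ is a root, the other coordinates in the support copy it, and the rest are constant. Any $Q$ good for $P_0$ has $Q(0^n)\ge1/(1+\varepsilon)$.

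First apply Lemma 3.1 to all $z\ne0^n$. The resulting $Q$ has mass at most $\varepsilon$ outside $0^n$, so it is good for some $P_z$ with $Q(z)\le8\varepsilon2^{-n}$. Goodness implies $\eta\le Q(z)+\sqrt{\varepsilon Q(z)}$, and so
$$m=\Omega(2^{n/2}/\varepsilon). \tag{5}$$
This is the bound of [ABCY23], in constant-probability form.

Next apply Lemma 3.1 to all $z$ of Hamming weight $w=\lceil n/(10D)\rceil$, and fix a degree-$D$ graph for the resulting $Q$. Choose such a $z$ uniformly. A node in its support has a parent in its support with probability at most $D(w-1)/(n-1)\le1/9$. By Markov's inequality, more than $w/2$ nodes of the support have such a parent with probability at most $2/9<1/4$.

So $Q$ is good for some $P_z$ whose support contains a set $I$ of $K=\lceil w/2\rceil$ nodes with all their parents equal to $0$ in $z$. Let $q_v$ be the probability under $Q$ that $v$ is $1$ when its parents are all $0$. Then $\sum_vq_v\le-\ln Q(0^n)\le\tau$. By (1) and the AM–GM inequality,
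$$\eta^2\le2Q(z)\le2\prod_{v\in I}q_v\le2(\tau/K)^K .$$
Hence $m\ge(K/\tau)^{K/2}/17$. Since $K\ge n/(20D)$ and $K\ln(n/K)\le n$,
$$\ln m\ge\frac{n}{40D}\ln\frac n\varepsilon-O(n).$$
By (5), also $\ln m=\Omega(n)$. A suitable convex combination of these two bounds proves the claim. ∎

For fixed $d$, the case $D=d$ already rules out $2^{O(n)}$ samples. Section 5 obtains the sharp exponent and allows $d$ to grow.

### 4.3 Learning on a known graph

Here the learner is given a degree-$d$ DAG $G$, the target is a net on $G$, and the output must be a net on $G$. Let $m_d^{\rm known}(n,\varepsilon)$ be the sample complexity for the worst $G$.

**Theorem 4.5.** *Fix $d\ge2$ and write $\Lambda=\ln(n/\varepsilon)$. There are $c,C>0$ such that, for all large $n$ and all $\varepsilon\in(0,1]$,*
$$c\,\frac{2^{\,n-Cn/\Lambda}}{\varepsilon}\le m_d^{\rm known}(n,\varepsilon)\le C\,\frac{2^{\,n-cn/\Lambda}}{\varepsilon}.$$
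*The upper bound also holds for $d=1$.*

*Proof.* *Upper bound.* Order the nodes topologically, and write $P_{\le k}$ for the marginal on the first $k$ nodes. Let $t=\lfloor cn/\Lambda\rfloor$.

If $t\ge1$, run Algorithm 1 on the first $t$ nodes, with the given graph, singleton blocks and accuracy $\varepsilon/2$. Lower its parameter $\zeta$ to $\min(\zeta,\mu)$. This costs $e^{O(t\Lambda)}\le2^{n/2}$ samples if $c$ is small. With probability at least $9/10$,
$$d_{\chi^2}(P_{\le t},Q_{\le t})\le\varepsilon/2\qquad\text{and}\qquad P_{\le t}\le6\,Q_{\le t}.$$
The second inequality holds because $\sqrt{P_{\le t}}\le\sqrt{\hat P}+\sqrt\mu\le(\sqrt2+1)\sqrt{Q_{\le t}}$. If $t=0$, both are trivial.

Estimate the remaining conditionals by the add-one rule on $m$ fresh samples. For $k\ge t$, put
$$R_k(x)=P_{\le t}(x_{\le t})\prod_{t<v\le k}Q_v(x_v\mid x_{\Pi_v}),\qquad \chi_k=d_{\chi^2}(P_{\le k},R_k),$$
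omitting prefixes of $P_{\le t}$-probability zero. We use the identity
$$d_{\chi^2}(P_{XY},Q_{XY})=d_{\chi^2}(P_X,Q_X)+\sum_x\frac{P_X(x)^2}{Q_X(x)}\,d_{\chi^2}(P_{Y|x},Q_{Y|x}). \tag{6}$$
It gives $d_{\chi^2}(P,Q)\le\varepsilon/2+6\chi_n$.

To bound $\chi_n$, condition on the first $k-1$ coordinates of the fresh samples. This fixes $R_{k-1}$ and the count $N_\pi$ of each parent configuration $\pi$ of node $k$. Recall that
$$\mathbb E\frac{p}{1+\mathrm{Bin}(N,p)}\le\frac1{N+1}.$$
It follows that the add-one estimate at $\pi$ has conditional expected $\chi^2$ error at most $1/(N_\pi+1)\le1$. As in [ABCY23, Section 4.5], we bound the weights in (6) by $P^2/R\le(P-R)^2/R+2P$. This yields
$$\mathbb E\chi_k\le2\,\mathbb E\chi_{k-1}+2\sum_\pi\mathbb E\frac{P(\pi)}{N_\pi+1}\le2\,\mathbb E\chi_{k-1}+\frac{2^{d+1}}m .$$
Since $\chi_t=0$, we get $\mathbb E\chi_n\le2^{n-t+d+1}/m$. By Markov's inequality, $m=O(2^{n-t}/\varepsilon)$ suffices.

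*Lower bound.* Let $t=1+\lceil2n/\Lambda\rceil$. The graph has roots $Z_1,\dots,Z_t$, a chain of $t-1$ degree-$2$ nodes that will compute their conjunction, and $L=n-2t+1$ children of the last chain node.

Consider a learner using $m$ samples; we may assume $m\le2^n/\varepsilon$. Set $\eta=1/(12m)$ and $\theta=\eta^{1/t}$. We have $\ln(t/\varepsilon)\ge\Lambda-\ln\Lambda\ge\Lambda/2$, so $(t/\varepsilon)^t\ge e^n/\varepsilon\ge12m$. That is, $\theta\ge\varepsilon/t$.

For $z\in\{0,1\}^L$, define $P_z$ as follows. The roots are independent $\mathrm{Bern}(\theta)$ bits. The last $L$ nodes equal $z$ if the conjunction is $1$, and equal $0^L$ otherwise. Each $P_z$ is within TV distance $\eta$ of $P_0$, so Lemma 3.1 supplies a net $Q$ on this graph.

Let $q_j=Q(Z_j=1)$. KL divergence dominates $\|\sqrt P-\sqrt Q\|_2^2$, so (1) and (2) give $\sum_j(\sqrt{q_j}-\sqrt\theta)^2\le\varepsilon$. The average of the $q_j$ is thus at most $2\theta+2\varepsilon/t\le4\theta$, and $Q(Z=1^t)\le4^t\eta$.

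Consequently, $Q$ is good for some $P_z$ whose hidden point $x=(1,\dots,1,z)$ satisfies
$$Q(x)\le4^{t+1}2^{-L}\eta=2^{4t+1-n}\eta\le\eta/2 .$$
As $P_z(x)=\eta$, we get $\varepsilon\ge\eta^2/(4Q(x))$. Hence $m\ge2^{n-4t}/(96\varepsilon)$. ∎

## 5 A tight lower bound for proper learning

Throughout this section, $\ell=n-d$ and $b=d-1$. We need functions of $b$ bits whose products are hard to predict when some of the bits are hidden.

For $M\subseteq[b]$, let $\mathsf E_M$ average a function on $\{0,1\}^b$ over the coordinates in $M$. Let $\|\cdot\|$ be the $L^2$ norm under the uniform distribution.

**Fact 5.1.** *Let $b\ge1$ and $h=\max(1,\lfloor b/2\rfloor)$. There are $F_1,\dots,F_h:\{0,1\}^b\to\{\pm1\}$ with the following properties, where $F_R=\prod_{s\in R}F_s$. For every nonempty $M\subseteq[b]$:*

*(a) $\|\mathsf E_MF_s\|^2\le1/2$ for every $s$;*

*(b) $\|\mathsf E_M(\omega F_R)\|^2\le2^{1-|M|}$ for every nonempty $R\subseteq[h]$ and every $\pm1$-valued parity $\omega$, including $\omega\equiv1$.*

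*Proof.* For $b=1$, take $F_1(x)=(-1)^x$. Otherwise, identify $\{0,1\}^h$ with $\mathbb F_{2^h}$ through a basis $a_1,\dots,a_h$. Write $x=(x_0,U,V)$, where $U,V\in\mathbb F_{2^h}$ and the bit $x_0$ is present only for odd $b$. Set
$$F_s(x)=(-1)^{x_0+\mathrm{Tr}(a_sUV)}.$$
For any $f$,
$$\|\mathsf E_Mf\|^2=2^{-|M|}\sum_{w:\ \mathrm{supp}(w)\subseteq M}\mathbb E_x[f(x)f(x+w)].$$
Take $f=\omega F_R$, and let $a=\sum_{s\in R}a_s\ne0$. Up to a sign independent of $x$, the product $f(x)f(x+w)$ equals $(-1)^{\mathrm{Tr}(a(w_UV+Uw_V))}$. Its mean is zero unless $w_U=w_V=0$.

So only $w=0$ and the flip of $x_0$ can contribute, which proves (b). For $f=F_s$, the flip of $x_0$ contributes $-1$ when it occurs, which proves (a). ∎

**Definition 5.2.** Let $\ell\ge4$, $\alpha\in(0,1/2]$ and $\eta\in(0,1)$. Set
$$k=\lceil\sqrt\ell\,\rceil,\qquad L=\ell+1-k,\qquad\gamma=\frac1{20\sqrt\ell}.$$
The $n$ nodes are *controls* $B_1,\dots,B_b$, *hubs* $A_1,\dots,A_k$ and *leaves* $Y_1,\dots,Y_L$.

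If $b\ge1$, assign each leaf a *type* in $[h]$, using each type at most $\lceil L/h\rceil$ times. Put $f_j=F_s$ if leaf $j$ has type $s$. If $b=0$, put $f_j\equiv1$. The distribution $P_0$ is generated as follows.

1. Draw $B$ uniformly from $\{0,1\}^b$, and independently draw $A\sim\mathrm{Bern}(\alpha)$.
2. Set every hub equal to $A$.
3. If $A=0$, set every leaf to $0$. If $A=1$, draw the leaves independently with $\Pr[Y_j=0\mid A=1,B]=\gamma(1+f_j(B))$.

For $i\in[k]$, the distribution $P_i$ differs in two ways. Hub $A_i$ equals $A\vee Z$ for an independent $Z\sim\mathrm{Bern}(\eta)$, and step 3 uses $A_i$ in place of $A$.

Each $P_i$ lies in $\mathrm{BN}_d$. One hub other than $A_i$ is the sole parent of all the other hubs, and each leaf has the $d$ parents $B_1,\dots,B_b,A_i$. The same graph represents $P_0$. The natural coupling gives $d_{\rm TV}(P_0,P_i)\le\eta$.

In any DAG on these nodes, say that a leaf is *tied to hub $i$* if its parent set is exactly $\{B_1,\dots,B_b,A_i\}$. The next lemma is proved in Section 5.1.

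**Lemma 5.3.** *Let $Q$ be a Bayes net on a degree-$d$ DAG, with $d_{\rm KL}(P_0,Q)\le\ln2$. Then all but at most $1200\sqrt\ell/\alpha$ leaves are tied to some hub.*

**Theorem 5.4.** *There is an absolute constant $C$ such that, for all $1\le d<n$, $\varepsilon\in(0,1]$ and $\alpha\in(0,1/2]$,*
$$e^{-\alpha\ell}\Big(\frac\ell\tau\Big)^{\ell/2-C\sqrt\ell/\alpha}\ \le\ m_d(n,\varepsilon)\ \le\ 2^{Cd}\Big(\frac\ell\tau\Big)^{\ell/2+C},$$
*where $\ell=n-d$ and $\tau=\ln(1+\varepsilon)$.*

Taking $\alpha=\min(1/2,\ell^{-1/4})$ gives $m_d\ge(\ell/\tau)^{\ell/2-O(\ell^{3/4})}$. Both statements of Theorem 1.1 follow.

*Proof.* The upper bound is (4). For the lower bound, take $C\ge1203$. We may assume $C\sqrt\ell/\alpha<\ell/2$, since otherwise the bound is at most $1$. In particular, $\ell\ge4$.

Let $m=m_d(n,\varepsilon)$, and use Definition 5.2 with $\eta=1/(12m)$. By Lemma 3.1, some $Q\in\mathrm{BN}_d$ is good for $P_0$ and for at least $k/4$ of the $P_i$. Fix a degree-$d$ graph for $Q$. Among these indices $i$, choose one such that at most $4L/k\le4\sqrt\ell$ leaves are tied to hub $i$.

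Let $I$ be the set of leaves tied to the other hubs, and let $K=|I|$. By (1) and Lemma 5.3,
$$\ell\ge K\ge\ell-5\sqrt\ell-1200\sqrt\ell/\alpha\ge\ell-1203\sqrt\ell/\alpha>0. \tag{7}$$

For $j\in I$, let $q_j(\beta)$ be the probability under $Q$ that $Y_j=1$ when its hub is $0$ and $B=\beta$. Under $P_0$, this parent configuration has probability $(1-\alpha)2^{-b}$ and forces $Y_j=0$. Since $-\ln(1-q)\ge q$, the last sum in (2) gives
$$(1-\alpha)\,\mathbb E_B\sum_{j\in I}q_j(B)\le\tau .$$
By Markov's inequality, at least a $1/(\ell+1)$ fraction of all $\beta$ lie in
$$\mathcal U=\Big\{\beta:\ \sum_{j\in I}q_j(\beta)\le\frac{(1+1/\ell)\,\tau}{1-\alpha}\Big\}.$$

Let $E$ be the event that $B\in\mathcal U$, hub $i$ is $1$, all other hubs are $0$, and all leaves are $1$. On one hand,
$$P_i(E)\ge\frac{(1-\alpha)\,\eta\,(1-2\gamma)^L}{\ell+1}\ge\eta\,e^{-O(\sqrt\ell)}. \tag{8}$$
On the other hand, on $E$ every leaf of $I$ equals $1$ while its hub equals $0$. By (3) and AM–GM,
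$$Q(E)\le\Big(\frac{(1+1/\ell)\,\tau}{(1-\alpha)K}\Big)^K\le e^{1+2\alpha\ell+(\ell-K)}\Big(\frac\tau\ell\Big)^K. \tag{9}$$
Here we used $1/(1-\alpha)\le e^{2\alpha}$ and $(\ell/K)^K\le e^{\ell-K}$.

Since $Q$ is good for $P_i$, we have $P_i(E)^2\le2Q(E)$. Together with (7)–(9), this gives
$$m\ge e^{-\alpha\ell-O(\sqrt\ell/\alpha)}(\ell/\tau)^{K/2},$$
where the implied constant does not depend on $C$. As $\ell/\tau\ge e$, the theorem follows from (7) for large enough $C$. ∎

### 5.1 Proof of Lemma 5.3

All probabilities and entropies in this subsection are taken under $P_0$.

For a node of the DAG of $Q$, let $M$ be the set of controls that are *not* its parents, and let $T$ be the set of leaves that *are* its parents. Write $r=|M|$. Since the node has at most $d=b+1$ parents,
$$|T|\le r+1\le d .$$
We first show that the leaves in $T$ reveal little about the missing controls. For $g:\{0,1\}^b\to\{\pm1\}$, define
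$$\psi_g=\mathbb E\big[g(B)\mid B_{[b]\setminus M},\,Y_T,\,A=1\big].$$
Write $\mathbb E_1$ for expectation conditioned on $A=1$.

**Lemma 5.5.** *Suppose $r\ge1$ and $|T|\le r+1$.*

*(i) If $g(B)=(-1)^{B_u}$ with $u\in M$, then $\mathbb E_1|\psi_g|\le1.46\cdot0.73^{\,r}$.*

*(ii) If $g=F_s$, then $\mathbb E_1|\psi_g|\le0.9$.*

*Proof.* Let $\lambda=\gamma/(1-\gamma)\le1/(19\sqrt\ell)$. Let $\nu$ be the product distribution on $\{0,1\}^T$ in which each coordinate is $0$ with probability $\gamma$. Put $\phi(0)=1$ and $\phi(1)=-\lambda$. Under $\nu$, the variables $\phi(y_j)$ are independent, with mean $0$ and variance $\lambda$.

Given $B$ and $A=1$, the density of $Y_T$ with respect to $\nu$ is
$$\Gamma(B,y)=\prod_{j\in T}\big(1+f_j(B)\phi(y_j)\big).$$
By Bayes' rule, $\mathbb E_1|\psi_g|=\mathbb E_B\,\mathbb E_{y\sim\nu}|\mathsf E_M(g\Gamma)|$. Expand $\Gamma$, and apply Cauchy–Schwarz and orthogonality. This gives
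$$(\mathbb E_1|\psi_g|)^2\le\sum_{S\subseteq T}\lambda^{|S|}\,\|\mathsf E_M(gF_{R(S)})\|^2, \tag{10}$$
where $R(S)$ is the set of types that occur an odd number of times in $S$.

For (i), the terms with $R(S)=\emptyset$ vanish because $u\in M$. By Fact 5.1(b), the others sum to at most
$$2^{1-r}(1+\lambda)^{r+1}\le\tfrac{40}{19}\big(\tfrac{10}{19}\big)^r\le(1.46\cdot0.73^{\,r})^2.$$

For (ii), split (10) into three parts.

- The term $S=\emptyset$ is at most $1/2$, by Fact 5.1(a).

- By Fact 5.1(b), the terms with $S\neq\emptyset$ and $R(S)\ne\{s\}$ sum to at most
$$2^{1-r}\big((1+\lambda)^{r+1}-1\big)\le2(r+1)\big(\tfrac{10}{19}\big)^r\lambda\le3\lambda\le0.16 .$$

- For the terms with $R(S)=\{s\}$, let $t_{s'}$ count the leaves of type $s'$ in $T$. Since $|T|\le b+1\le4h$ and $|T|\le L$, we have $\sum_{s'}t_{s'}^2\le|T|\lceil L/h\rceil\le5\ell$. These terms therefore sum to at most
$$\sinh(\lambda t_s)\prod_{s'\ne s}\cosh(\lambda t_{s'})\le\lambda t_s\exp\Big(\frac{\lambda^2}2\sum_{s'}t_{s'}^2\Big)\le\frac{\sqrt5}{19}e^{5/722}\le0.12 .$$

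The total is at most $0.78<0.9^2$. ∎

Next we show that every untied leaf loses information. Write $\mathrm{pa}(\cdot)$ for the tuple of parent variables of a node, and set
$$\Delta_j=H(Y_j\mid\mathrm{pa}(Y_j))-H(Y_j\mid A,B).$$
Given $(A,B)$, the leaf $Y_j$ is independent of all other nodes. Hence $\Delta_j=I(Y_j;A,B\mid\mathrm{pa}(Y_j))\ge0$.

**Lemma 5.6.** *If leaf $j$ is not tied to any hub, then $\Delta_j\ge\alpha\gamma/20$.*

*Proof.* Suppose an event $\mathcal F$ is determined by a variable $X$, and $Y=y$ almost surely on $\mathcal F$. Since $I(Y;X)=\mathbb E\,d_{\rm KL}(P_{Y|X},P_Y)$,
$$I(Y;X)\ge\Pr[\mathcal F]\ln\frac1{\Pr[Y=y]}\ge\Pr[\mathcal F]\Pr[Y\ne y]. \tag{11}$$
We apply this conditionally in two cases.

*Case 1: some control is not a parent of $Y_j$.* By the chain rule, $\Delta_j\ge I(Y_j;B\mid\mathrm{pa}(Y_j),A)$. Condition on $A=1$ and on the parents, and write $\psi=\psi_{f_j}$.

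The event $f_j(B)=-1$ has conditional probability $(1-\psi)/2$, and it forces $Y_j=1$. The conditional probability that $Y_j=0$ is $\gamma(1+\psi)$. By (11) and Lemma 5.5(ii),
$$\Delta_j\ge\frac{\alpha\gamma}2\,\mathbb E_1[1-\psi^2]\ge\frac{\alpha\gamma}2\big(1-\mathbb E_1|\psi|\big)\ge\frac{\alpha\gamma}{20}.$$

*Case 2: every control is a parent of $Y_j$.* As the leaf is untied, its parents are $(B,Y_T)$ with $|T|\le1$. The event $A=0$ forces both $Y_T=0$ and $Y_j=0$. Apply (11) with this event, conditionally on $B=\beta$ and $Y_T=0$, and sum over $\beta$:
$$\Delta_j\ge(1-\alpha)\sum_\beta2^{-b}\Pr[Y_j=1\mid B=\beta,Y_T=0]\ge(1-\alpha)\Pr[Y_j=1,\,Y_T=0].$$
Every leaf $j'$ has $\Pr[f_{j'}(B)=1]\ge1/7$. This is trivial for $b=0$, and otherwise follows from Fact 5.1(a) with $M=[b]$. Therefore
$$\Delta_j\ge(1-\alpha)\,\alpha\,(1-2\gamma)\,\frac{2\gamma}7\ge\frac{\alpha\gamma}{20}.\qquad∎$$

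It remains to show that the other nodes cannot make up for these losses.

*Proof of Lemma 5.3.* Consider a control $B_u$. It is independent of $A$, and given $A=0$ it is independent of all other nodes. By concavity, a $\pm1$ variable with mean $\psi$ has entropy at least $(1-|\psi|)\ln2$. So Lemma 5.5(i) gives
$$I(B_u;\mathrm{pa}(B_u))\le I(B_u;\mathrm{pa}(B_u)\mid A)\le\alpha\ln2\cdot1.46\cdot0.73^{\,r},$$
where $r$ counts the controls that are not parents of $B_u$, including $B_u$ itself.

The $p$-th control from the end of a topological order has $r\ge p$. Summing the geometric series,
$$\sum_uI(B_u;\mathrm{pa}(B_u))\le3\alpha .$$

The entropy of $P_0$ is $H(A)+b\ln2+\sum_jH(Y_j\mid A,B)$. Substitute this into the bracket in (2), and drop the nonnegative conditional entropies of the hubs:
$$\ln2\ \ge\ d_{\rm KL}(P_0,Q)\ \ge\ \sum_j\Delta_j-H(A)-\sum_uI(B_u;\mathrm{pa}(B_u)).$$
Hence $\sum_j\Delta_j\le2\ln2+3\alpha\le3$. By Lemma 5.6, at most $60/(\alpha\gamma)=1200\sqrt\ell/\alpha$ leaves are untied. ∎

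### 5.2 Extending Theorem 5.4 to Rényi divergences

Fix $a>1$, put $\kappa=1-1/a$, and let
$$\mathcal R_a(P,Q)=\frac1{a-1}\ln\sum_xP(x)^aQ(x)^{1-a}.$$

**Proposition 5.7.** *For $1\le d\le(1-\Omega(1))n$ and $\tau\in(0,\ln2]$, properly learning $\mathrm{BN}_d$ to error $\mathcal R_a\le\tau$ has sample complexity $(\ell/\tau)^{(\kappa+o(1))\ell}$.*

*Proof.* The lower bound in Theorem 5.4 used goodness only through (1). If $\mathcal R_a(P,Q)\le\tau$, the Jensen and Hölder inequalities give
$$d_{\rm KL}(P,Q)\le\tau,\qquad P(E)\le(2Q(E))^\kappa .$$
So (7)–(9) still hold, and with $\alpha=1/2$ they give the claimed lower bound.

For the upper bound, use the proper choice of blocks in Algorithm 1, now with $(1-\delta)^\ell=e^{-\tau/2}$. As in Proposition 4.3,
$$Q\ge e^{-\tau/2}\hat P\qquad\text{and}\qquad Q\ge\mu:=2^{-d-2}\big(\tau/(2\ell)\big)^\ell .$$
Apply the triangle inequality for the norm $\big(\sum_x|g(x)|^{2a}Q(x)^{1-a}\big)^{1/(2a)}$ to $\sqrt P=\sqrt{\hat P}+u$, where $\|u\|_2^2\le\zeta$. This gives
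$$e^{\kappa\mathcal R_a(P,Q)/2}\le e^{\kappa\tau/4}+\sqrt\zeta\,\mu^{-\kappa/2}.$$
For $\zeta=(\kappa\tau/4)^2\mu^\kappa$, the right side is at most $e^{\kappa\tau/2}$. Lemma 4.1 gives the sample bound. ∎

## 6 Conclusion and future directions

Properly learning a sparse Bayes net of unknown structure in $\chi^2$ takes about $(n/\varepsilon)^{n/2}$ samples, far more than learning an arbitrary distribution on the same domain. This strengthens the case for the near-proper guarantee of [ABCY23]. For fixed degree, their lower bound is nearly tight when the hypothesis is unrestricted. Its factor $2^{n/2}$ becomes $2^{n-o(n)}$ for hypotheses on a given graph of degree two, and becomes superexponential for proper learning with an unknown graph.

Two questions remain. First, as $\varepsilon\to0$ with $n$ and $d$ fixed, Theorem 5.4 and Proposition 4.3 place the exponent of $1/\varepsilon$ between $\ell/2-O(\sqrt\ell)$ and $(\ell+1)/2$. We do not know its exact value, even for trees. Second, the lower bound of Theorem 4.5 uses nodes with two parents. Our results do not decide whether $\tilde O(2^{n/2}/\varepsilon)$ samples suffice for proper learning on every known tree.
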